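# Sharp Bounds on the Variance Measured by Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bias and variance are defined by averaging over independent training sets, but they are measured by resampling a single dataset. For squared loss, it is classical that $k$-fold resampling recovers at least a fraction $1/k$ of the variance. In this article we find the corresponding fraction under Domingos's (2000) unified definition of variance. For zero-one loss, the worst case over all learners is exactly $1-2^{-1/(k-1)}$, whatever the number of classes. Nearest neighbor attains it, and no other statistic of the same $k$ predictions has a better guarantee. We also obtain sharp bounds for variable misclassification costs, for absolute and metric losses, and for the error in measured bias. For the bootstrap, with learners that ignore repeated draws, the worst-case fraction is asymptotically between 0.326 and 0.332. Our main tool is a new two-sided form of the Kruskal–Katona inequality.

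**Keywords:** Bias, variance, resampling, nearest neighbor, isoperimetric inequalities

## 1 Introduction

Much of what is believed about the bias and variance of classifiers comes from one kind of experiment. Many training sets are drawn from a single dataset, a model is learned on each, and the spread of the predictions is reported as variance. Kohavi and Wolpert (1996) used subsamples for this purpose, Webb (2000) used repeated three-fold cross-validation, and Domingos (2000) used the bootstrap. These training sets overlap, so the models can agree because they have seen the same examples. How much variance can a learner conceal in this way?

For squared loss the answer follows from orthogonality. Domingos's variance is the average loss relative to the main prediction, which under zero-one loss is a mode. Orthogonality then no longer gives the right answer, and the question becomes an extremal problem about families of training sets. We solve this problem for $k$-fold resampling. The table shows the smallest possible ratio of expected measured variance to true variance.

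| Loss | Worst-case ratio | $k=3$ | $k=10$ |
|---|---|---|---|
| Squared (classical) | $1/k$ | 0.333 | 0.100 |
| Zero-one, any number of classes | $1-2^{-1/(k-1)}$ | 0.293 | 0.074 |
| Absolute | $1-2^{-1/(k-1)}$ | 0.293 | 0.074 |
| Arbitrary metric | $1/(2k-2)$ | 0.250 | 0.056 |

With two classes and equal costs, the problem reduces to the Kleitman–West problem of extremal set theory (see Section 6). Multiple classes and unequal costs require an inequality that distinguishes the two directions in which a model can dissent from the vote. Proving this inequality is the main part of the work.

We first define the measured quantities and describe the worst-case learner. We then prove the two-sided inequality and derive its consequences for each loss function and for the bootstrap. We close with related work and open problems.

## 2 Measured Bias and Variance

A dataset consists of $k\ge2$ folds of $s$ examples each, all drawn independently from one distribution. Put $n=k-1$, and fix a test example $x$. Let $y_i$ be the prediction for $x$ of the model learned without fold $i$. Each $y_i$ has the distribution of the prediction $y$ obtained from $ns$ fresh examples.

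The learner may be randomized, with independent randomness in each run. We assume that its output distribution does not depend on the order of the examples. Shuffling the training set ensures this without changing the distribution of $y$. We also assume that the expectations and minimizers below exist.

**Definition 1** *(Domingos, 2000) For a loss function $L$, the* main prediction *is $y_m=\operatorname{argmin}_{y'}E[L(y,y')]$. The* variance *is $V=E[L(y_m,y)]$, and the* bias *is $B=L(y_*,y_m)$, where $y_*$ is the optimal prediction.*

**Definition 2** *The* measured main prediction, variance *and* bias *are*
$$\hat y_m=\operatorname{argmin}_{y'}\sum_{i=1}^kL(y_i,y'),\qquad \hat V=\frac1k\sum_{i=1}^kL(\hat y_m,y_i),\qquad \hat B=L(y_*,\hat y_m).$$

In words, the $k$ training sets are treated as if they were all the training sets there are.

If $L$ is symmetric then $\hat V\le\frac1k\sum_iL(y_m,y_i)$, so $E[\hat V]\le V$. Pooling the predictions from several random partitions then gives at least the average of the separate measured variances. Our lower bounds for symmetric losses therefore also cover repeated cross-validation. Bounds that are linear in $V$ can be averaged over $x$.

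For squared loss, $E[\hat V]=\frac{n}{2k}E[(y_1-y_2)^2]$. The Efron–Stein (1981) inequality gives $V\le\frac n2E[(y_1-y_2)^2]$. Hence $E[\hat V]\ge V/k$, with equality for the sample mean.

Classifiers can conceal more. Throughout, we write
$$\bar\mu=1-\mu,\qquad a_n(\mu)=\mu(1-\mu^{1/n}),\qquad \rho_k=2a_n(1/2)=1-2^{-1/(k-1)}.$$
The function $a_n$ is concave and vanishes at 0 and 1.

Consider a noise-free problem with two points: $x$, of class 0 and probability $\pi$, and another point of class 1. We call this the *two-point problem*. Nearest neighbor predicts 1 for $x$ iff $x$ is missing from the training set, which has probability $\mu=(1-\pi)^{ns}$. The $k$ models are unanimous unless exactly one fold contains $x$. That event has probability $k\,a_n(\mu)$, and on it exactly one model predicts 1. Under zero-one loss, therefore,
$$V=\min\{\mu,\bar\mu\},\qquad E[\hat V]=a_n(\mu). \tag{1}$$
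At $\mu=1/2$ the ratio is $\rho_k$. We will show that no learner on any problem has a smaller one.

## 3 A Two-Sided Inequality

We first prove the inequality for monotone subsets of a cube, and then reduce arbitrary learners to this case. Let
$$\sigma_n(\mu)=\sum_{i=1}^{n-1}\mu^{i/n},\qquad u_n(\mu)=\mu^{1-1/n}-\mu,$$
with $u_1(\mu)=\bar\mu$. Both functions are concave, and $\sigma_n$ is nondecreasing. For $0<\mu<1$, summing a geometric series gives
$$\frac1{a_n(\mu)}=\frac{1+\sigma_n(\mu)}{\mu\bar\mu}=\frac1{u_n(\mu)}+\frac1\mu. \tag{2}$$

**Lemma 1** *For $n\ge2$ and $\mu'=\mu^{1-1/n}$,*
$$\sigma_{n-1}(\mu')\ge\frac{n-2}{n-1}\,\sigma_n(\mu),\qquad \sigma_{n-1}(1-\mu')\le\frac{n-2}{n-1}\,\sigma_n(\bar\mu).$$

*Proof.* The sum $\sigma_{n-1}(\mu')$ is $\sigma_n(\mu)$ with the smallest of its $n-1$ terms removed. This proves the first inequality. By convexity in the exponent,
$$\bar\mu^{\,i/(n-1)}\le\Big(1-\frac i{n-1}\Big)\bar\mu^{\,i/n}+\frac i{n-1}\,\bar\mu^{\,(i+1)/n}.$$
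Summing over $1\le i\le n-2$ gives $\sigma_{n-1}(\bar\mu)\le\frac{n-2}{n-1}\sigma_n(\bar\mu)$. The second inequality follows because $1-\mu'\le\bar\mu$. □

**Definition 3** *A set $F\subseteq(0,1)^n$ is* monotone *if it is closed under permuting coordinates and under decreasing them. Its* sections *are $F_w=\{z:(w,z)\in F\}$. Put $F^+=\bigcup_wF_w$ and $F^-=\bigcap_wF_w$. If $F$ has volume $|F|=\mu$, its* gaps *are $u=|F^+|-\mu$ and $v=\mu-|F^-|$.*

The sections are monotone, and they decrease from $F^+$ to $F^-$ as $w$ goes from 0 to 1. (The cube of dimension zero is a point of volume 1.)

The Loomis–Whitney (1949) inequality states that the product of the volumes of the $n$ coordinate-hyperplane projections of a set of volume $\mu$ is at least $\mu^{n-1}$. Applied to $F$ and its complement, it gives, for $0<\mu<1$,
$$u_n(\mu)\le u\le\bar\mu,\qquad u_n(\bar\mu)\le v\le\mu. \tag{3}$$
Thus $(\xi,\eta)=(1/u,1/v)$ lies in a rectangle, three of whose corners are
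$$Z_0=\Big(\frac1{\bar\mu},\frac1\mu\Big),\qquad Z_1=\Big(\frac1{u_n(\mu)},\frac1\mu\Big),\qquad Z_2=\Big(\frac1{\bar\mu},\frac1{u_n(\bar\mu)}\Big).$$
By Equation 2, $\xi+\eta$ equals $1/(\mu\bar\mu)$, $1/a_n(\mu)$ and $1/a_n(\bar\mu)$ at these corners, respectively, and
$$Z_1-Z_0=\frac{(\sigma_n(\mu),\,0)}{\mu\bar\mu},\qquad Z_2-Z_0=\frac{(0,\,\sigma_n(\bar\mu))}{\mu\bar\mu}. \tag{4}$$
We now show that half of the rectangle is excluded, so the two gaps cannot both be near their minima.

**Lemma 2** *For every monotone set with $0<\mu<1$, the point $(\xi,\eta)$ lies in the triangle $Z_0Z_1Z_2$.*

*Proof.* We use induction on $n$. For $n=1$ all four points coincide. Let $n\ge2$, and define
$$\ell(\xi,\eta)=\sigma_n(\bar\mu)\,\xi+\sigma_n(\mu)\,\eta,\qquad H(u,v)=\frac1{\ell(1/u,1/v)},$$
with $H=0$ if $uv=0$. By Equation 4, $\ell$ is constant on the segment $Z_1Z_2$. The function $H$ is a multiple of a weighted harmonic mean, so it is concave, nondecreasing and homogeneous of degree one. It follows that
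$$h(t)=\min\{H(u_{n-1}(t),\,t),\ H(1-t,\,u_{n-1}(1-t))\}$$
is concave on $[0,1]$. It is zero at the endpoints and positive between them.

Let $u_w$ and $v_w$ be the gaps of $F_w$. The induction hypothesis gives $H(u_w,v_w)\ge h(|F_w|)$. By symmetry, $(F_w)^\pm=(F^\pm)_w$, so $u_w$ and $v_w$ have averages $u$ and $v$ over $w$. Also, $|F_w|$ has average $\mu$ and lies in $[\mu-v,\mu+u]$. Using the concavity of $H$ and then that of $h$,
$$H(u,v)\ge\int_0^1h(|F_w|)\,dw\ge\frac{v\,h(\mu+u)+u\,h(\mu-v)}{u+v}.$$
Equivalently,
$$\frac{\xi+\eta}{\ell(\xi,\eta)}\ \ge\ \Omega(\xi,\eta):=\xi\,h(\mu+1/\xi)+\eta\,h(\mu-1/\eta). \tag{5}$$
Each term of $\Omega$ is the perspective of a concave function, and is therefore concave. Each tends to infinity with its argument, and is therefore strictly increasing.

We next evaluate $\Omega$ at $Z_1$. Put $q=\mu^{1/n}$ and $\mu'=\mu/q=\mu+u_n(\mu)$. By Equation 4 in dimension $n-1$, the first term attains the minimum in $h(\mu')$ iff
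$$\sigma_n(\bar\mu)\,\sigma_{n-1}(\mu')\ge\sigma_n(\mu)\,\sigma_{n-1}(1-\mu').$$
This holds by Lemma 1. Since $u_{n-1}(\mu')=u_n(\mu)/q$ and $q\,u_n(\mu)=a_n(\mu)$,
$$\Omega(Z_1)=\frac{H(u_n(\mu),\mu)}{q\,u_n(\mu)}=\frac1{a_n(\mu)\,\ell(Z_1)}.$$
So the two sides of Equation 5 are equal at $Z_1$. Exchanging the roles of $\mu$ and $\bar\mu$ shows that they are equal at $Z_2$. On the segment $Z_1Z_2$ the left side is linear and $\Omega$ is concave, so $\Omega\ge(\xi+\eta)/\ell$ there.

Suppose the point of $F$ lies in the rectangle but outside the triangle. It is then a multiple, by a factor greater than 1, of a point of $Z_1Z_2$. This scaling leaves the left side of Equation 5 unchanged and strictly increases $\Omega$, which contradicts Equation 5. □

Given a monotone $F$, choose a uniform point of $(0,1)^{n+1}$. Let $I$ be the number of its coordinates whose deletion leaves a point of $F$. For real $0\le j\le n+1$, put
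$$\phi_j(i)=\min\{i,j\}-\frac{ij}{n+1},\qquad C_j(F)=E[\phi_j(I)]=E[\min\{I,j\}]-j\mu.$$

**Lemma 3** *Every monotone $F\subseteq(0,1)^n$ of volume $\mu$ satisfies*
$$C_j(F)\ \ge\ M_{n,j}(\mu):=\min\{(n+1-j)\,a_n(\mu),\ j\,a_n(\bar\mu)\}.$$

*Proof.* We may assume $0<\mu<1$, and we use induction on $n$. For $n=1$, $I$ is binomial and both sides equal $\mu\bar\mu\min\{j,2-j\}$.

Let $n\ge2$ and $l=n+1-j$. As a function of $j$, $C_j(F)$ is concave and vanishes at 0 and $n+1$. It therefore suffices to treat the value of $j$ for which
$$l\,a_n(\mu)=j\,a_n(\bar\mu)=:M.$$
By Equation 2, $l/j=(1+\sigma_n(\mu))/(1+\sigma_n(\bar\mu))$. This lies in $[1/n,n]$, so $1\le j,l\le n$.

Among the monotone sets of volume $\mu$, one minimizes $C_j$. Indeed, the boundaries of their downward closures in $\mathbb R^n$ are uniformly Lipschitz graphs over the hyperplane orthogonal to $(1,\dots,1)$. By the Arzelà–Ascoli theorem, the indicator functions of these monotone sets form a compact subset of $L^1$, on which $C_j$ is continuous. Let $F$ be a minimizer, and write $C=C_j(F)$.

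Let $C^+$ and $C^-$ be the limits of the conditional mean of $\phi_j(I)$ as the last coordinate tends to 0 and to 1, respectively. Let $z$ denote the other $n$ coordinates. In these limits $I$ becomes $I^\pm+1_F(z)$, where $I^\pm$ counts the deletions from $z$ that lie in $F^\pm$. If $z\in F$ then $I^+=n$, and if $z\notin F$ then $I^-=0$. Since $1\le j\le n$,
$$\min\{I^++1_F,\,j\}=\min\{I^+,j\},\qquad \min\{I^-+1_F,\,j\}=\min\{I^-,j-1\}+1_F.$$
Taking expectations, with $E[I^+]=n(\mu+u)$ and $E[I^-]=n(\mu-v)$, we obtain
$$C^+=C_j(F^+)+\frac{ju}{n+1},\qquad C^-=C_{j-1}(F^-)+\frac{lv}{n+1}. \tag{6}$$

Now restrict $F$ to $(\delta,1-\delta')^n$ and rescale to the unit cube. The result is monotone. Up to $o(\delta+\delta')$, its volume is
$$\mu+n(v\delta'-u\delta),$$
and its value of $C_j$ is
$$C+(n+1)[\delta(C-C^+)+\delta'(C-C^-)].$$
For small $\varepsilon$, the intermediate value theorem provides a pair with $\delta+\delta'=\varepsilon$ for which the volume is exactly $\mu$. As $\varepsilon\to0$, these pairs satisfy $(\delta,\delta')/\varepsilon\to(\xi,\eta)/(\xi+\eta)$. Since $F$ is a minimizer, $(\xi+\eta)C\ge\xi C^++\eta C^-$. Equation 6 and the induction hypothesis then give
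$$(\xi+\eta)\,C\ \ge\ \Theta(\xi,\eta):=\xi\,M_{n-1,j}(\mu+1/\xi)+\eta\,M_{n-1,j-1}(\mu-1/\eta)+1.$$
The function $\Theta$ is concave. By Lemma 2, it remains only to verify $\Theta\ge(\xi+\eta)M$ at the three corners.

At $Z_0$ we have $\Theta=1$, while
$$(\xi+\eta)M=\frac{M}{\mu\bar\mu}=\frac{n+1}{2+\sigma_n(\mu)+\sigma_n(\bar\mu)}\le1,$$
because $\mu^{i/n}+\bar\mu^{\,i/n}\ge1$ for each $i<n$.

At $Z_1$ we have $(\xi+\eta)M=l$. Let $\mu'=\mu^{1-1/n}$. The sum $1+\sigma_{n-1}(\mu')$ is $1+\sigma_n(\mu)$ with the smallest of its $n$ terms removed. Together with Equation 2 and Lemma 1, this gives
$$j\,\frac{a_{n-1}(1-\mu')}{a_{n-1}(\mu')}=j\,\frac{1+\sigma_{n-1}(\mu')}{1+\sigma_{n-1}(1-\mu')}\ge\frac{n-1}n\,l\ge l-1=n-j.$$
Hence $M_{n-1,j}(\mu')=(l-1)\,a_{n-1}(\mu')=(l-1)\,u_n(\mu)$, and $\Theta(Z_1)=l$.

Finally, $M_{n-1,j-1}(t)=M_{n-1,l}(1-t)$. The calculation at $Z_2$ is therefore the same, with $(\mu,j)$ replaced by $(\bar\mu,l)$. □

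We now return to learners.

**Theorem 1** *Let $T$ be a set of predicted values with $\mu=P(y\in T)\in(0,1)$, and let $G$ be any event. Put*
$$\alpha=\frac1k\sum_{i=1}^kP(y_i\in T,\ \text{not }G),\qquad \beta=\frac1k\sum_{i=1}^kP(y_i\notin T,\ G).$$
*Then*
$$\frac{\alpha}{a_n(\mu)}+\frac{\beta}{a_n(\bar\mu)}\ge1.$$

*Proof.* Let $I$ now be the number of $i$ with $y_i\in T$. We first show that $E[\phi_j(I)]\ge M_{n,j}(\mu)$.

Draw $R$ independent folds, and run the learner once on each set of $n$ of them. Let $\mathcal F$ be the family of $n$-subsets of $\{1,\dots,R\}$ whose prediction is in $T$. Disjoint subsets give independent predictions, so by Chebyshev's inequality the density of $\mathcal F$ tends to $\mu$ in probability. For a $k$-subset $K$, let $I(K)$ count the members of $\mathcal F$ inside $K$. Let $\Phi$ be the average of $\phi_j(I(K))$ over all $K$. Then $E[\Phi]=E[\phi_j(I)]$.

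For $b<c$, *shift* $\mathcal F$ by replacing $c$ with $b$ in each member that contains $c$ but not $b$, unless the result is already a member. This preserves the density. It also preserves $I(K)$ if $K$ contains both or neither of $b$ and $c$. The remaining sets come in pairs $K'\cup\{b\}$, $K'\cup\{c\}$. In each pair the sum of the two counts is preserved and the larger count does not decrease. Since $\phi_j$ is concave, $\Phi$ does not increase.

After finitely many shifts, $\mathcal F$ is closed under replacing an element by a smaller unused one. Let $F$ be the monotone set of points lying below $(i_1,\dots,i_n)/R$ for some ordering of some member. If the numbers $\lceil Rz_i\rceil$ are distinct, then $z\in F$ iff they form a member. They are distinct except with probability $O(1/R)$. Thus $|F|$ and $C_j(F)$ are within $O(1/R)$ of the density and of the shifted value of $\Phi$. Applying Lemma 3, taking expectations and letting $R\to\infty$ proves the claim.

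Now choose $j$ and $l=k-j$ so that $l\,a_n(\mu)=j\,a_n(\bar\mu)=M$. Since $\phi_j(i)=\min\{li,\ j(k-i)\}/k$,
$$l\alpha+j\beta=E\Big[\frac{lI}k(1-1_G)+\frac{j(k-I)}k\,1_G\Big]\ge E[\phi_j(I)]\ge M.$$
Dividing by $M$ completes the proof. □

We will use Theorem 1 in the following form, which holds for all $\lambda,\lambda'\ge0$ and all $\mu\in[0,1]$:
$$\lambda\alpha+\lambda'\beta\ \ge\ \min\{\lambda\,a_n(\mu),\ \lambda'a_n(\bar\mu)\}. \tag{7}$$

## 4 Properties of Measured Variance

Our main result concerns zero-one loss.

**Theorem 2** *For zero-one loss with any number of classes, every learner satisfies*
$$E[\hat V]\ \ge\ \frac{V}{2+\sigma_n(V)+\sigma_n(1-V)}\ \ge\ \rho_kV,$$
*and $\rho_k$ is the best possible constant. For each $V\le1/2$, the least possible value of $E[\hat V]$ is exactly $a_n(1-V)$.*

*Proof.* Assume $V>0$. Let $\mu_c=P(y=c)$ and $\nu=\max_c\mu_c=1-V$. For each class $c$, let $\alpha_c$ and $\beta_c$ be as in Theorem 1, with $T=\{c\}$ and $G=\{\hat y_m=c\}$. Each dissenting prediction is counted once in each of the two sums
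$$\sum_c\alpha_c=\sum_c\beta_c=E[\hat V].$$
Take $\lambda=1/a_n(\nu)$ and $\lambda'=1/a_n(\bar\nu)$. The right side of Equation 7 is then a concave function of $\mu$ that equals 0 at 0 and 1 at $\nu$. At $\mu_c\le\nu$ it is therefore at least $\mu_c/\nu$. Summing over classes,
$$\sum_c(\lambda\alpha_c+\lambda'\beta_c)\ge\frac1\nu. \tag{8}$$
Thus $E[\hat V]\ge1/[\nu(\lambda+\lambda')]$. By Equation 2 and the concavity of $\sigma_n$,
$$\frac1{\nu(\lambda+\lambda')}=\frac V{2+\sigma_n(\nu)+\sigma_n(\bar\nu)}\ge\frac V{2+2\sigma_n(1/2)}=\rho_kV. \tag{9}$$

If $\nu\ge1/2$, apply Equation 7 with unit weights to the most probable class $c$. This gives $E[\hat V]\ge\alpha_c+\beta_c\ge a_n(\nu)$, since $a_n(\nu)\le a_n(\bar\nu)$ by Equation 2. Equation 1 shows that this bound and the constant $\rho_k$ are attained. □

Additional classes thus give a learner no additional room to conceal variance. As $V\to1$, the guaranteed ratio in fact rises to the squared-loss value $1/k$.

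One might hope to do better by using the $k$ predictions in some other way, for example through their entropy or their pairwise disagreement. This is not possible.

**Theorem 3** *Let $S$ be any real function of $(y_1,\dots,y_k)$ such that $\rho V\le E[S]\le V$ for every learner and every two-class problem under zero-one loss. Then $\rho\le\rho_k$.*

*Proof.* Let $S_i$ be the average of $S$ over the vectors with $i$ ones, and let $I=\sum_iy_i$. The predictions are exchangeable, so $E[S]=E[S_I]$. Constant learners force $S_0=S_k=0$. A learner that ignores the data and predicts 1 with small probability $\mu$ gives $k\mu S_1+O(\mu^2)\le\mu$, so $kS_1\le1$. The two-point problem with $\mu=1/2$ now gives $\rho/2\le kS_1a_n(1/2)\le\rho_k/2$. □

Theorem 2 also limits the error in measured bias.

**Theorem 4** *For zero-one loss, $E|\hat B-B|\le(1+1/\rho_k)\,E[\hat V]$. For $k\ge3$ the constant is the best possible.*

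*Proof.* By the triangle inequality,
$$E|\hat B-B|\le P(\hat y_m\ne y_m)\le E[\hat V]+V,$$
and Theorem 2 gives the bound. In the two-point problem with $\mu>1/2$ we have $B=1$, while $\hat B=0$ iff the dataset contains $x$. This has probability $1-\mu^{1+1/n}=V+E[\hat V]$. Let $\mu$ decrease to $1/2$. □

This example bears on Domingos's distinction between variance on unbiased examples, which increases loss, and variance on biased ones, which decreases it. All of the true variance at $x$ is of the second kind. All of the measured variance is of the first, because the models disagree only when their vote is correct. Resampling can thus reverse the sign of an example's contribution to net variance.

Theorem 1 applies directly to variable misclassification costs.

**Theorem 5** *In two-class problems with $L(0,0)=L(1,1)=0$ and positive costs for errors, a learner with $P(y=1)=\mu$ satisfies*
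$$E[\hat V]\ge\min\{L(0,1)\,a_n(\mu),\ L(1,0)\,a_n(\bar\mu)\}.$$
*If $1/n<L(0,1)/L(1,0)<n$, the bound is attained for every $\mu$.*

*Proof.* With $T=\{1\}$ and $G=\{\hat y_m=1\}$ we have $E[\hat V]=L(0,1)\alpha+L(1,0)\beta$, so Equation 7 applies. Under the stated condition, a single dissenting model is always outvoted. The two-point problem then attains the first term of the minimum. The same problem with the classes exchanged attains the second. □

We turn next to metric losses.

**Theorem 6** *For absolute loss, $E[\hat V]\ge\rho_kV$. For every metric loss, $E[\hat V]\ge V/(2n)$. Both constants are the best possible.*

*Proof.* For absolute loss, apply Equation 7 with unit weights to $T=(t,\infty)$ and $G=\{\hat y_m>t\}$. Writing $\mu_t=P(y>t)$ and integrating over $t$,
$$E[\hat V]\ge\int\min\{a_n(\mu_t),a_n(\bar\mu_t)\}\,dt\ge\rho_k\int\min\{\mu_t,\bar\mu_t\}\,dt=\rho_kV.$$
The second inequality uses concavity, and the equality holds because $y_m$ is a median. The two-point problem attains the bound.

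For a metric loss, the triangle inequality and exchangeability give $E[L(y_1,y_2)]\le2E[\hat V]$. Replacing the $n$ folds of a training set one at a time leads from $y$ to an independent copy $y'$. Hence $V\le E[L(y,y')]\le2nE[\hat V]$.

For sharpness, let each fold be one uniform element of $\{1,\dots,R\}$. Let the predicted values be the subsets of size $n$ or $k$, with $L$ the size of the symmetric difference. The learner outputs its training set, or a fixed $n$-set if there is a repetition. When the dataset has no repetitions, it is at distance 1 from every $y_i$. So $E[\hat V]\le1+o(1)$ as $R\to\infty$. Any fixed predicted value is disjoint from $y$ with probability $1-O(1/R)$, so $V\ge2n-o(1)$. □

## 5 The Bootstrap

Domingos's experiments use bootstrap replicates of a dataset of $N$ examples. No positive ratio can be guaranteed for all learners here. On a continuous domain, a learner could predict a constant whenever it sees a duplicate, and its measured variance would be almost zero.

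We therefore consider learners that ignore repeated draws of an example, as nearest neighbor does. Let $U$ be the number of distinct draws in a replicate, and let $V$ be the zero-one variance on $U$ fresh examples. Let $\hat V$ be computed from the full distribution of predictions over replicates.

**Theorem 7** *For these learners, and any number of classes,*
$$E[\hat V]\ge0.326\,V-\varepsilon_N,$$
*where $\varepsilon_N\to0$ depends only on $N$. The constant cannot be raised to $0.332$.*

*Proof.* We first show that three-fold resampling satisfies
$$P(y_1\ne y_2)\ge2\rho_3V. \tag{10}$$
The left side is the expected fraction of disagreeing pairs. This fraction is 0, $2/3$ or 1 when the three models predict one, two or three distinct classes, respectively.

If $V\le1/2$, merge all classes but the most probable. This preserves $V$ and cannot increase disagreement. With two classes the fraction equals $2\hat V$, so Theorem 2 applies.

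If $V>1/2$, the weights in Equation 8 satisfy $\lambda\le\lambda'$. That equation remains valid if, for each class $c$, we take $G$ to be the event that at least two models predict $c$. Its left side is then the expectation of a quantity equal to 0, $(\lambda+\lambda')/3$ or $\lambda$ in the three cases. It is therefore at most $(\lambda+\lambda')P(y_1\ne y_2)/2$, and Equation 9 gives Equation 10.

Now let $p=1-1/e$, and let $N_0$ be the smallest even integer above $pN+N^{2/3}$. Since $U$ has mean $pN+O(1)$ and variance at most $N$, $P(U>N_0)\to0$. Define a learner on $N_0$ examples that draws $U$, keeps a random $\min\{U,N_0\}$ of the examples, and runs the original learner. Running it on a uniform $N_0$-subset of the dataset reproduces the bootstrap except with probability $P(U>N_0)$. This substitution changes $V$ and $\hat V$ by at most that probability, so we may make it.

Let $\Delta(d)$ be the probability of disagreement between runs on two training sets of size $N_0$ that share $N_0-d$ examples. Hoeffding's (1948) decomposition shows that, for a symmetric square-integrable $f$, the expected product of its values on two samples sharing $b$ examples is $\sum_i\binom bi\omega_i$, with all $\omega_i\ge0$. This is convex in $b$. Applying it to the probability of predicting each class, and summing over classes, shows that $\Delta$ is concave.

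Equation 10 gives $\Delta(N_0/2)\ge2\rho_3V$, and $\Delta(N_0)=1-\sum_c\mu_c^2\ge V$. Choose a uniformly random pair of $N_0$-subsets that together cover the dataset. Each is uniform, so the triangle inequality gives $2E[\hat V]\ge\Delta(N-N_0)$. The ratio $(N-N_0)/N_0$ tends to $r=1/(e-1)$, which lies between $1/2$ and 1. By concavity,
$$E[\hat V]\ge\Big[2(1-r)\rho_3+r-\tfrac12\Big]V-o(1).$$
The bracket equals $0.3268\ldots$.

For the upper bound, take the two-point problem with $\pi=\ln2/(pN)$, so that $V\to1/2$. The number $J$ of copies of $x$ in the dataset is asymptotically Poisson with mean $(\ln2)/p$. A replicate misses all of them with probability tending to $e^{-J}$, which is below $1/2$ when $J\ge1$. Therefore
$$E[\hat V]\to E[e^{-J}]-P(J=0)=\tfrac12-2^{-1/p},$$
and the ratio tends to $1-2^{-r}=0.3319\ldots$. □

For these learners, then, the bootstrap can miss about two thirds of the variance, and asymptotically no more. Nearest neighbor, one of the learners in Domingos's study, is within two percent of the worst case.

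## 6 Related Work

The squared-loss theory is due to Hoeffding (1948) and Efron and Stein (1981). Breiman (1996) observed that nearest neighbor is stable under the bootstrap, which is the effect behind our extremal example. Bouckaert (2008) studied the reliability of bias-variance estimates experimentally. Bengio and Grandvalet (2004) and Nachum et al. (2025) study the accuracy of the cross-validated error rate, which is a different quantity from the variance of predictions.

The case $\beta=0$ of Theorem 1 says that all $k$ predictions lie in $T$ with probability at most $\mu^{1+1/n}$. This is the density form of the theorem of Kruskal (1963) and Katona (1968). The case $\alpha=0$ is the same statement for the complement of $T$. Theorem 1 shows that no attainable pair $(\alpha,\beta)$ lies below the line joining these two extremes.

The closest work concerns the Kleitman–West problem, which asks for the family of $n$-sets of a given size with the smallest edge boundary. Ahlswede and Katona (1978) solved it for $n=2$. Harper (1991) introduced a continuous relaxation, whose history is reviewed by Rashtchian and Raynaud (2019). Zeng (2026) has recently given asymptotics for every fixed $n$. Our reduction to monotone sets follows this tradition, and uses the shifting operation of Erdős, Ko and Rado (1961).

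In our notation, the asymptotic optimality of a clique or its complement in that problem reads
$$P(y_1\in T,\ y_2\notin T)\ge\min\{a_n(\mu),a_n(\bar\mu)\}.$$
By the triangle inequality, this implies Equation 7 for equal weights. It therefore also yields our bounds for $V\le1/2$ and for absolute loss, and for those cases we claim only the application. Our proofs do not use it.

The unequal weights are the new part. Even for $n=2$, the Kleitman–West and Kruskal–Katona inequalities together permit pairs $(\alpha,\beta)$ that Theorem 1 excludes whenever $\mu\ne1/2$. The difference matters as soon as there are three classes. With $k=3$ and three equally probable predictions, summing the Kleitman–West inequality over classes guarantees a ratio of about 0.275, short of $\rho_3\approx0.293$.

## 7 Future Work

The main gap is the exact bootstrap constant, which we have only confined to a short interval. We conjecture that it is $1-2^{-1/(e-1)}$. More generally, we conjecture that subsampling a fraction $p\ge1/2$ of the data recovers at least a fraction $1-2^{-(1-p)/p}$ of the zero-one variance. Theorem 2 proves this for $p=1-1/k$.

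We have also not determined the least value of $E[\hat V]$ at each $V>1/2$, or the best bound for a given multiclass cost matrix. Finally, it would be useful to know how close decision trees and boosting come to the worst case on real data.

## 8 Conclusion

In this article we determined how much of a learner's variance $k$-fold resampling can miss. Under zero-one loss the expected measured variance is at least $1-2^{-1/(k-1)}$ times the true variance, for any learner and any number of classes. Nearest neighbor attains this fraction, and no other use of the same predictions improves the guarantee. The two-sided inequality behind this result also gives sharp bounds for asymmetric costs and for the error in measured bias, and a nearly sharp one for the bootstrap.

## References

Ahlswede, R., & Katona, G. O. H. (1978). Graphs with maximal number of adjacent pairs of edges. *Acta Mathematica Academiae Scientiarum Hungaricae*, *32*, 97–120.

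Bengio, Y., & Grandvalet, Y. (2004). No unbiased estimator of the variance of K-fold cross-validation. *Journal of Machine Learning Research*, *5*, 1089–1105.

Bouckaert, R. R. (2008). Practical bias variance decomposition. *Proceedings of the Australasian Joint Conference on Artificial Intelligence*. Springer.

Breiman, L. (1996). Bagging predictors. *Machine Learning*, *24*, 123–140.

Domingos, P. (2000). *A unified bias-variance decomposition*. Manuscript, University of Washington.

Efron, B., & Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics*, *9*, 586–596.

Erdős, P., Ko, C., & Rado, R. (1961). Intersection theorems for systems of finite sets. *Quarterly Journal of Mathematics*, *12*, 313–320.

Harper, L. H. (1991). On a problem of Kleitman and West. *Discrete Mathematics*, *93*, 169–182.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, *19*, 293–325.

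Katona, G. O. H. (1968). A theorem of finite sets. In *Theory of graphs* (pp. 187–207). Academic Press.

Kohavi, R., & Wolpert, D. H. (1996). Bias plus variance decomposition for zero-one loss functions. *Proceedings of the Thirteenth International Conference on Machine Learning* (pp. 275–283).

Kruskal, J. B. (1963). The number of simplices in a complex. In *Mathematical optimization techniques* (pp. 251–278). University of California Press.

Loomis, L. H., & Whitney, H. (1949). An inequality related to the isoperimetric inequality. *Bulletin of the American Mathematical Society*, *55*, 961–962.

Nachum, I., Urbanke, R., & Weinberger, T. (2025). *The structure of cross-validation error: Stability, covariance, and minimax limits*. arXiv:2511.03554.

Rashtchian, C., & Raynaud, W. (2019). *Edge isoperimetric inequalities for powers of the hypercube*. arXiv:1909.10435.

Webb, G. I. (2000). MultiBoosting: A technique for combining boosting and wagging. *Machine Learning*, *40*, 159–196.

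Zeng, J. (2026). *Uniform asymptotics for the Kleitman-West problem*. arXiv:2611.05162.
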